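# Sharp quantum query exponents for high-dimensional semilinear parabolic equations with state-independent diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep learning methods and their quantum versions aim to solve nonlinear partial differential equations in high dimensions. In this work, we ask for the best possible cost of this task in the query model. We consider semilinear parabolic equations whose terminal condition and gradient-dependent nonlinearity are Lipschitz in the Euclidean norm, and whose diffusion matrix depends only on time and may be degenerate. Let $d$ be the dimension, $\epsilon$ the error, and $\lambda=\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. For $\ln\ln(1/\epsilon)\ll\ln d\ll\ln(1/\epsilon)$, we prove that one value of the solution costs $d^{(1+o(1))\lambda}$ quantum queries and $d^{(2+o(1))\lambda}$ classical queries in the worst case. The optimal quantum speedup is therefore quadratic in the entire superpolynomial cost, and no quantum algorithm for this class is polynomial in $d$ and $1/\epsilon$. The algorithm rests on a quantum forward gradient estimator for Gaussian inputs. The lower bounds hold for one explicit degenerate Hamilton-Jacobi-Bellman equation, even for circuits with $2^{\sqrt d}$ ideally trained bits or qubits of parameters.

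## I. Introduction

Nonlinear parabolic partial differential equations (PDEs) describe optimal control, pricing under uncertainty and many other problems with a large number of state variables. Grid methods have a cost exponential in this number $d$. A central goal is to reach error $\epsilon$ at a cost polynomial in $d$ and $1/\epsilon$, which is what we mean here by overcoming the curse of dimensionality.

Han, Jentzen and E [1] rewrite the PDE as a backward stochastic differential equation (BSDE) and represent the spatial gradient by neural networks. Mouton, Reiter, Chen and Rebentrost [2] examine how quantum subroutines can improve this method. They show that quantum-accelerated Monte Carlo (QAMC) speeds up the estimation of the loss. However, their quantum gradient estimators lose factors of the dimension, and the full method has no convergence guarantee. They leave open whether quantum circuits can outperform the networks in very high dimensions.

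These findings lead to three questions. Can a quantum computer overcome the curse of dimensionality for such equations? How large is its advantage over the best classical algorithm? Can training change either answer?

In this work, we answer these questions in the query model, for Lipschitz data and a possibly degenerate diffusion that depends only on time. Put
$$\lambda=\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.$$
When $\ln\ln(1/\epsilon)\ll\ln d\ll\ln(1/\epsilon)$, the worst-case quantum and classical query complexities are
$$Q=d^{(1+o(1))\lambda},\qquad R=d^{(2+o(1))\lambda}.\tag{1}$$
Ideal training of up to $2^{\sqrt d}$ qubits or bits changes neither exponent. When $d$ is a small fixed power of $1/\epsilon$, our bounds still show that $Q$ and $R/Q$ are both superpolynomial.

In Section II we construct the gradient estimator, and in Section III we use it to solve the PDE. Section IV contains the lower bounds. In Section V we combine the two and apply them to the architecture of [1, 2]. Section VI discusses the limits of the results. The appendices give the computational model and the two published results that we use as black boxes.

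### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. The error of an estimator is its root-mean-square error. The letters $G,G'$ denote independent standard Gaussian vectors in $\mathbb R^d$, where $d\ge3$. All implied constants are absolute. To treat both models together, we put $p=1$ for quantum algorithms and $p=2$ for classical randomised algorithms.

### B. The Equations and Their Query Complexity

We consider
$$\partial_tu+\tfrac12\mathrm{Tr}\big(\sigma\sigma^\top(t)\,\mathrm{Hess}_xu\big)+f\big(t,x,u,\sigma^\top(t)\nabla u\big)=0,\qquad u(1,x)=g(x),\tag{2}$$
on $[0,1]\times\mathbb R^d$.

**Assumption 1.** *The map $\sigma:[0,1]\to\mathbb R^{d\times d}$ is known, has operator norm at most $1$, and is $1$-Lipschitz in the Frobenius norm. The functions $f$ and $g$ are $1$-Lipschitz in the Euclidean norm, with $|g|\le1$ and $|f(t,x,0,0)|\le1$.*

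We call such data admissible. Let $W$ be a $d$-dimensional Brownian motion, $X^{t,x}_s=x+\int_t^s\sigma\,dW$, and $X=X^{0,0}$. The solution of (2) is understood as $u(t,x)=Y_t$, where
$$Y_s=g(X_1^{t,x})+\int_s^1f(r,X^{t,x}_r,Y_r,Z_r)\,dr-\int_s^1Z_r\cdot dW_r.\tag{3}$$
This is the usual viscosity solution, and $Y_s=u(s,X_s^{t,x})$ [3]. A query is an evaluation of $f$ or $g$, see Appendix A.

**Definition 1 (Query Complexities).** *$Q(d,\epsilon)$ is the least $q$ such that, for every admissible $\sigma$, some $q$-query quantum algorithm with input $(t,x)$ estimates $u(t,x)$ with error at most $\epsilon$ for all $(t,x)$ and all admissible $f,g$.*

*A trained circuit additionally receives up to $2^{\sqrt d}$ qubits prepared with full knowledge of $f$ and $g$. Its output $\hat u$ only has to satisfy $\sup_t\|\hat u(t,X_t)-u(t,X_t)\|_2\le\epsilon$. The corresponding complexity is $Q^*(d,\epsilon)$.*

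*$R$ and $R^*$ are the classical analogues, with bits in place of qubits.*

Clearly $Q^*\le Q$ and $R^*\le R$. A trained circuit models a network that may contain gates evaluating $f$ and $g$ and whose training is free.

### C. Related Work: Classical and Quantum Nonlinear Monte Carlo Methods

Multilevel Picard methods [4, 5] have polynomial cost for semilinear heat equations with gradient-independent nonlinearities. They extend to gradient dependence under a Lipschitz condition in the maximum norm [6], but can fail under the Euclidean condition [7]. Beretti et al. [8] recently obtained cost $O(d^2\epsilon^{-7})$ for heat equations whose nonlinearity and its derivative are Euclidean-Lipschitz. The negative result of [7] concerns a particular scheme, whereas ours concern all algorithms.

On the quantum side, QAMC [9] has been combined with multi-level methods for stochastic differential equations [10] and for nested expectations of fixed depth [11, 12]. Closest to our recursion is the algorithm of Raat et al. [13] for stochastic game trees, which gains quadratically in both accuracy and branching. Its gain in branching comes from searching for an extremum. Equation (2) instead applies an arbitrary Lipschitz function to a whole gradient. Variational BSDE solvers are studied numerically in [2, 14]. We know of no earlier work that gives a superpolynomial quantum lower bound for (2) or determines its optimal quantum speedup.

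Several ingredients are borrowed. The Fourier readout of a gradient is due to Jordan [15] and was developed in [16, 17]. Isolating a linear part by a signed mixture of noise operators goes back to Pisier [18]. Our telescoping sum is that of [4, 5], and (12) is a continuous form of the elliptical potential lemma [19].

The hard instances are modelled on recursive Fourier sampling [20]. Their analysis uses the polynomial method [21], block composition [22], indistinguishable priors for an $l_1$ functional [23], and a classical construction of characteristic functions [24]. The treatment of trained parameters follows ideas from [25, 26].

## II. Quantum-Accelerated Forward Gradients for Gaussian Inputs

The forward gradient estimators in [2] multiply a scalar by a Gaussian direction and average the product. In this section we keep the direction in superposition and read the average out by a Fourier transform.

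**Setting** − A sampler takes $y\in\mathbb R^d$ and returns a real random variable $\Psi(y)$. Suppose that $\|\Psi(G)\|_2\le s$ for a known $s$, which we normalise to $1$. Given a matrix $B$, we want to estimate $Ba$, where $a=\mathbb E[\Psi(G)G]$. Fix $M\ge2$ and $c=10^{-3}$.

**Isolating the Linear Part** − Decompose $\psi(y)=\mathbb E\Psi(y)$ into its Hermite levels, $\psi=\sum_n\psi_n$. These are orthogonal under the Gaussian measure, with $\sum_n\|\psi_n(G)\|_2^2\le1$ and $\psi_1(\theta)=a\cdot\theta$. In particular $|a|\le1$. Mehler's formula reads
$$\mathbb E\,\psi\big(r\theta+\sqrt{1-r^2}\,G'\big)=\sum_nr^n\psi_n(\theta).$$

By Bernstein's inequality, every polynomial $P$ of degree at most $m$ satisfies $|P'(0)|\le2m\max_{|r|\le1/2}|P(r)|$. The Hahn-Banach theorem then gives a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation $\|\nu\|\le2m$, with $\int P\,d\nu=P'(0)$ for these polynomials. For $n>m$ we have $|\int r^nd\nu|\le m2^{-m}$.

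Given $\theta$, draw $r$ from $|\nu|/\|\nu\|$ and put
$$\Xi(\theta)=\|\nu\|\,\frac{d\nu}{d|\nu|}(r)\,\Psi\big(r\theta+\sqrt{1-r^2}\,G'\big),\qquad\bar\Xi(\theta)=\mathbb E\,\Xi(\theta).$$
If $\theta$ is standard Gaussian, so is the argument of $\Psi$. For a suitable $m=O(\ln M)$ we obtain
$$\|\Xi(G)\|_2\le2m,\qquad\|\bar\Xi(G)-a\cdot G\|_2\le m2^{-m}\le c/M.\tag{4}$$
Neither bound involves $d$, although the direction has length about $\sqrt d$.

**Quantum Circuit** − Prepare a register with wave function proportional to $e^{-|\theta|^2/4}$, so that $\theta$ is standard Gaussian. Controlled on $\theta$, run QAMC (Lemma 1) on $\Xi(\theta)$ with variance bound $4m^2/c$, accuracy $c/M$ and failure probability $c$. Multiply by $e^{iMy}$, where $y$ is the estimate, and run QAMC backwards. This takes $M\ln^{O(1)}(2M)$ calls.

By (4) and Markov's inequality, the variance bound fails with probability at most $c$ over $\theta$. Compare the final state with the ideal state proportional to $e^{-|\theta|^2/4+iMa\cdot\theta}$, with a clean workspace. Their squared distance is
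$$\mathbb E\big|e^{iMy}-e^{iMa\cdot\theta}\big|^2\le4\cdot2c+2c^2+2c^2<0.01.$$

Now Fourier transform the register and measure it. For the ideal state, the outcome $\omega$ has law $\mathcal N(Ma,I/4)$, so
$$\|B\omega/M-Ba\|_2=\|B\|_F/(2M).$$
For the actual state, $B\omega/M$ therefore lies within $2\|B\|_F/M$ of $Ba$ with probability at least $15/16-0.1>3/4$.

**Error Analysis** − Repeat the circuit $O(\ln M)$ times. Except with probability $M^{-2}$, more than half of the estimates have this accuracy. Select an estimate within $4\|B\|_F/M$ of more than half of them, or zero if there is none. Project it onto the ball of radius $\|B\|_F$, which contains $Ba$. The resulting error is at most $\sqrt{36+4}\,\|B\|_F/M$. The scalar $\mathbb E\Psi(G)$ is estimated by Lemma 1 and clipped to $[-1,1]$.

Classically, we average $\Psi(G)$ and $\Psi(G)BG\,\mathbf 1\{|BG|\le T\|B\|_F\}$, and project in the same way. The second variable has second moment at most $T^2\|B\|_F^2$. By Cauchy-Schwarz and Gaussian concentration, its bias is at most $\|B\|_F/M$ for some $T=O(\sqrt{\ln M})$. Hence $O(M^2\ln M)$ samples suffice. Taking $M=7/\eta$ in both cases proves the following result.

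**Result 1 (Gaussian Gradient Estimation).** *Let $\|\Psi(G)\|_2\le s$ and $0<\eta\le1/2$. With $\eta^{-p}\ln^{O(1)}(2/\eta)$ calls to $\Psi$, one can estimate $\mathbb E\Psi(G)$ with error $\eta s$ and $B\,\mathbb E[\Psi(G)G]$ with error $\eta s\|B\|_F$. The outputs are bounded by $s$ and $s\|B\|_F$, respectively.*

For $B=I$ and $s=1$, Euclidean error $\delta$ thus costs $\tilde O(\sqrt d/\delta)$ quantum calls. General multivariate mean estimation [17] gives $\tilde O(d/\delta)$ for bounded $\Psi$. The improvement uses our freedom to choose the Gaussian input.

## III. Quantum Multilevel Picard Iteration for PDEs

In this section we apply Result 1 recursively. Since $\sigma$ may be degenerate, the cost of a gradient can vary strongly with time. We control its time average by a determinant.

### A. A Regularised Fixed-Point Equation

**Setting** − Let $0<\kappa\le1/2$, and let a superscript $\kappa$ denote convolution in $x$ with $\mathcal N(0,\kappa I)$. For bounded Borel functions $\varphi(t,x)$ and $\psi(x)$, define
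$$v(t,x)=\mathbb E\Big[\psi^\kappa(X_1^{t,x})+\int_t^1\varphi^\kappa(s,X^{t,x}_s)\,ds\Big],\qquad K[\varphi,\psi]=(v,\sigma^\top\nabla v).\tag{5}$$

For $\beta\ge4$ we use the translation-invariant seminorm
$$\|\Phi\|_\beta^2=\sup_{t,x}\mathbb E\int_t^1e^{2\beta s}|\Phi(s,X_s^{t,x})|^2ds.$$
If $\Phi$ is a sampler, the expectation includes its internal randomness. For an $\mathbb R^{1+d}$-valued $U$ with first component $U^{(0)}$, put
$$[U]_\beta=\max\Big\{\|U\|_\beta,\ \sup_{t,x}e^{\beta t}\|U^{(0)}(t,x)\|_2\Big\}.$$

The function $v$ has bounded spatial derivatives of all orders. The process $(Y_s,Z_s)=K[\varphi,\psi](s,X_s^{t,x})$ satisfies $dY=-\varphi^\kappa ds+Z\cdot dW$. Apply Itô's formula to $e^{2\beta s}Y_s^2$, and use $2Y\varphi^\kappa\le\beta Y^2+(\varphi^\kappa)^2/\beta$ and $\|\varphi^\kappa\|_\beta\le\|\varphi\|_\beta$. This gives
$$e^{2\beta t}v(t,x)^2+\mathbb E\int_t^1e^{2\beta s}(\beta Y_s^2+|Z_s|^2)\,ds\le\beta^{-1}\|\varphi\|_\beta^2+e^{2\beta}\|\psi\|_\infty^2,$$
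and hence
$$[K[\varphi,\psi]]_\beta\le\beta^{-1/2}\|\varphi\|_\beta+e^\beta\|\psi\|_\infty.\tag{6}$$

We also have $|K[\varphi,0](t,x)|\le(1+\kappa^{-1/2})\int_t^1\|\varphi(s,\cdot)\|_\infty ds$. Picard iteration for this Volterra operator therefore converges uniformly to a bounded solution of
$$\varphi_*(t,x)=f\big(t,x,K[\varphi_*,g](t,x)\big).$$
By (6), $\|\varphi_*\|_\beta\le2e^\beta+\frac12\|\varphi_*\|_\beta$, so
$$\|\varphi_*\|_\beta\le4e^\beta.\tag{7}$$

**Regularisation Error** − The operator $K$ commutes with spatial translations. Thus (6) with $\beta=4$ shows that $\Delta=\|\varphi_*(\cdot,\cdot+y)-\varphi_*\|_{\beta}$ satisfies $\Delta\le2e^4|y|+\Delta/2$. Averaging over $y=\sqrt\kappa\,G$ gives $\|\varphi_*^\kappa-\varphi_*\|_{\beta}=O(\sqrt{\kappa d})$ for this $\beta$. Also $\|g^\kappa-g\|_\infty\le\sqrt{\kappa d}$.

Along $X^{t,x}$, the pair $K[\varphi_*,g]$ solves (3) with terminal function $g^\kappa$ and with $\varphi_*^\kappa-\varphi_*$ added to $f$. By Lemma 2, its first component $v_*$ satisfies
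$$\|v_*-u\|_\infty=O(\sqrt{\kappa d}).\tag{8}$$

### B. Estimating One Picard Step

Let $\Phi$ be a bounded scalar sampler with a known bound $\|\Phi\|_\beta\le b$, and let $0<\eta\le1/2$. We construct bounded samplers $\hat K_\eta[\Phi]$ and $\hat K_\eta^g$ with
$$\big[\hat K_\eta[\Phi]-K[\mathbb E\Phi,0]\big]_\beta\le\eta b,\qquad\big[\hat K^g_\eta-K[0,g]\big]_\beta\le\eta e^\beta.\tag{9}$$
At every $(t,x)$, they make at most
$$(\sqrt d/\eta)^p\,\ln^{O(1)}\big(d/(\kappa\eta)\big)\tag{10}$$
calls to $\Phi$ and $g$, respectively.

Put $J=\lceil\log_2(1/\kappa)\rceil$, $L=\ln(1+1/\kappa)\ge1$, and
$$C_{t,s}=\kappa I+\int_t^s\sigma\sigma^\top(r)\,dr.$$
For $t<1$ and $0\le j\le J$, let $t_j$ be the smallest multiple of $2^{-j}$ exceeding $t$. Set $t_{J+1}=t$. For $t=1$, set all $t_j=1$. The intervals $[t_j,t_{j-1}]$, $1\le j\le J+1$, partition $[t,1]$ and have length at most $2^{1-j}$.

Define $B_j(t)=\sigma^\top(t)C_{t,t_j}^{-1/2}$ and
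$$\Psi_j(y)=(t_{j-1}-t_j)\,\Phi\Big(S,\ x+C_{t,t_j}^{1/2}y+\int_{t_j}^S\sigma\,dW\Big),$$
where $S$ is uniform on $[t_j,t_{j-1}]$. For $y=G$, the spatial argument has the law of $X_S^{t,x}+\sqrt\kappa\,G$. Gaussian integration by parts and the definition of $\|\cdot\|_\beta$ give
$$K[\mathbb E\Phi,0](t,x)=\sum_{j=1}^{J+1}\big(\mathbb E\Psi_j(G),\,B_j(t)\,\mathbb E[\Psi_j(G)G]\big),\qquad\|\Psi_j(G)\|_2^2\le2^{1-j}e^{-2\beta t}b^2.\tag{11}$$

For $j\le J$, the endpoint $t_j$ is constant on each of the $2^j$ dyadic cells. Within a cell,
$$\|B_j(t)\|_F^2=\mathrm{Tr}\big(\sigma\sigma^\top(t)\,C_{t,t_j}^{-1}\big)=-\frac{d}{dt}\ln\det C_{t,t_j}.$$
Since $\kappa I\preceq C_{t,t_j}\preceq(1+\kappa)I$, it follows that
$$\int_0^1\|B_j(t)\|_F^2\,dt\le2^jdL.\tag{12}$$
The same bound holds for $j=J+1$, because $\|B_{J+1}\|_F^2\le d/\kappa$.

Estimate each term of (11) by Result 1, with accuracy parameter $\eta'=\eta/((J+1)\sqrt{3dL})$. The squared $\|\cdot\|_\beta$ error of term $j$ is at most
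$$\eta'^2b^2\,2^{1-j}\int_0^1\big(1+\|B_j(t)\|_F^2\big)dt\le3dL\,\eta'^2b^2.$$
Its first component has pointwise error at most $\eta'be^{-\beta t}$. Summing over $j$ proves the first bound in (9). The second follows in the same way from $\Psi_0(y)=g(x+C_{t,1}^{1/2}y)$ and (12) with $j=0$. Result 1 gives the cost (10).

### C. The Multi-Level Recursion

Fix an integer $h\ge100$, and put
$$\beta=h,\qquad\rho=3/\sqrt h,\qquad e_n=4e^h\rho^n.$$
Choose $\kappa$ so that (8) is at most $e_h$, with $\ln(1/\kappa)=O(h\ln h+\ln d)$. Starting from $\Phi_0=0$, define for $0\le n<h$
$$U_{n+1}=\hat K^g_{\eta_0}+\sum_{l=1}^n\hat K_{\eta_l}[\Phi_l-\Phi_{l-1}],\qquad\Phi_{n+1}(t,x)=f\big(t,x,U_{n+1}(t,x)\big),\tag{13}$$
where $\eta_l=\rho^{n+1-l}/(2h^{3/2})$. Term $l$ uses the bound $b=2e_{l-1}$, and each call to a sampler has its own workspace.

**Error Analysis** − We show by induction that $\|\Phi_n-\varphi_*\|_\beta\le e_n$. For $n=0$ this is (7). Suppose that it holds up to $n$. Then $\|\Phi_l-\Phi_{l-1}\|_\beta\le2e_{l-1}$, so each of the at most $h$ terms in (13) has error at most $e_nh^{-3/2}$. The exact terms telescope to $K[\mathbb E\Phi_n,g]$, which by (6) is within $e_n/\sqrt h$ of $K[\varphi_*,g]$.

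If queries have rounding error $\iota$, rounding $g$ adds at most $e^h\iota$ to the error of $U_{n+1}$. Rounding $f$ adds the same amount to that of $\Phi_{n+1}$. Choose $2e^h\iota\le e_h/\sqrt h$. Since $f$ is $1$-Lipschitz, both $[U_{n+1}-K[\varphi_*,g]]_\beta$ and $\|\Phi_{n+1}-\varphi_*\|_\beta$ are then at most $3e_n/\sqrt h=e_{n+1}$.

The algorithm returns $U_h^{(0)}(t,x)$. Its error is at most $2e_h\le(9/\sqrt h)^h$.

**Query Complexities** − Let $q_n$ be the largest cost among $\Phi_0,\dots,\Phi_n$, with $q_0=1$ by convention. By (10),
$$q_{n+1}\le\Lambda\sum_{l=0}^n\rho^{-p(n+1-l)}q_l,\qquad\Lambda=d^{p/2}(h\ln d)^{O(1)}.$$
Induction gives $\rho^{pn}q_n\le(1+\Lambda)^n$. Since $\rho^{-p}\le h$, we have proved the following result.

**Result 2 (Solving the PDE).** *There is an absolute constant $C$ such that, under Assumption 1 and for every integer $h\ge100$, the value $u(t,x)$ can be estimated with error $(9/\sqrt h)^h$ using at most*
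$$\big(\sqrt d\,(h\ln d)^C\big)^h\ \text{quantum queries}\qquad\text{or}\qquad\big(d\,(h\ln d)^C\big)^h\ \text{classical queries}.$$

## IV. Lower Bounds for a Hamilton-Jacobi-Bellman Equation

In this section we show that the factors $\sqrt d$ and $d$ must essentially be paid at every level. Let $I_i=[(i-1)/d,i/d]$, let $\chi_i(t)=\mathrm{dist}(t,\mathbb R\setminus I_i)$, and take
$$\sigma(t)=\mathrm{diag}\big(\chi_1(t),\dots,\chi_d(t)\big),\qquad f(t,x,y,z)=|z|.\tag{14}$$
These data are admissible. For $t\in I_i$, equation (2) becomes
$$\partial_tu+\tfrac12\chi_i^2\,\partial_i^2u+\chi_i\,|\partial_iu|=0.$$
This is the Hamilton-Jacobi-Bellman (HJB) equation for a control in $[-1,1]$ that steers one coordinate at a time. Only $g$ is unknown.

Throughout, $h$ exceeds a sufficiently large absolute constant and $d\ge h^{20}$. We put
$$k=\lfloor d/(h+1)\rfloor,\qquad\ell=k/d\in[1/(2h),1/h].$$
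Terms $o(1)$ tend to zero as $h\to\infty$, uniformly in $d$.

### A. A Tree of Hidden Bits

**Two Distributions** − Take an even, nonnegative, smooth function supported in $[-1,1]$ with unit $L^2$ norm, and let $\psi$ be its convolution with itself. Then $\psi\ge0$ is supported in $[-2,2]$ and is the characteristic function of a Schwartz probability density $\varrho$.

Let $\pi_-$ give mass $\varrho(n)$ to each $n\in\mathbb Z$, and let $\pi_+$ give mass $\varrho(n+\frac12)$ to $n+\frac12$. By Poisson summation, their Fourier transforms are
$$\hat\pi_-(v)=\sum_j\psi(v+2\pi j),\qquad\hat\pi_+(v)=\sum_j(-1)^j\psi(v+2\pi j).$$
Both are therefore probability distributions, and
$$\hat\pi_+=\hat\pi_-\quad\text{on }[-1,1].\tag{15}$$
In particular they have the same second moment $m_2$. Their first absolute moments $m_\pm$ differ. Indeed, the identity $|x|=\pi^{-1}\int(1-\cos vx)v^{-2}dv$ gives
$$m_+-m_-=\frac2\pi\sum_{j\text{ odd}}\int\frac{\psi(v+2\pi j)}{v^2}\,dv>0.\tag{16}$$

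**The Tree** − Each node carries a bit $b\in\{\pm1\}$. An internal node has one child for each $w\in\{\pm1\}^k$. It draws $a\sim\pi_b^{\otimes k}$, and given $a$, its children receive independent bits with means
$$P_a(w)=\tfrac12\sin\big(a\cdot w/\sqrt k\big).$$
The construction continues independently below each child. A query to a tree reads the bit of one leaf.

**Polynomials** − Let $D_Q=\lfloor\sqrt k\rfloor$. We claim:

(T1) *In a tree of depth $j$, a monomial of degree less than $D_Q^j$ in the leaf bits has the same mean for both values of the root bit.*

This is clear for $j=0$. For $j\ge1$, fewer than $D_Q$ subtrees of the root contain at least $D_Q^{j-1}$ variables of the monomial. By induction, its mean given the children's bits depends on fewer than $D_Q$ of those bits. Its mean given $a$ is thus a linear combination of products of fewer than $D_Q$ functions $P_a(w)$. Each product is a linear combination of exponentials $e^{ia\cdot v}$ with $\max_i|v_i|\le1$. The claim follows from (15).

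**Decision Trees** − Let $D_R=\lfloor k/(h^6\ln^2k)\rfloor$. Consider classical algorithms that make fewer than $D_R^j$ queries to a tree of depth $j$. Let $\xi_j$ be the largest total variation distance between their transcripts for the two root bits. We claim:

(T2) $\xi_h\le1/k$.

We first bound $\xi_1$. It suffices to consider the acceptance probability of a deterministic algorithm without repeated queries. Fix all coordinates of $a$ except $a_i$. The acceptance probability is then a trigonometric polynomial
$$F(\omega)=\sum_{|n|\le D_R}c_ne^{in\omega},\qquad\omega=a_i/\sqrt k.$$
It is a sum, over accepting paths, of products of factors $(1\pm P)/2$, where $P=\frac12\sin(\omega_0\pm\omega)$ with $\omega_0$ real.

For complex $\omega$ with $|\mathrm{Im}\,\omega|=y\le1$, we have $|\mathrm{Re}\,P|\le0.78$ and $|\mathrm{Im}\,P|\le0.6y$. Therefore
$$\frac{|1+P|+|1-P|}2\le1+\frac{(\mathrm{Im}\,P)^2}{2(1-(\mathrm{Re}\,P)^2)}\le1+y^2.$$
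Summing down the decision tree gives $|F(\omega)|\le(1+y^2)^{D_R}$. Shifting the contour to $y=D_R^{-1/2}$ yields $|c_n|\le e^{1-|n|/\sqrt{D_R}}$.

When the law of $a_i$ changes from $\pi_+$ to $\pi_-$, the frequencies $|n|\le\sqrt k$ cancel by (15). Changing the $k$ coordinates one at a time gives
$$\xi_1\le4e\,kD_R\,e^{-\sqrt{k/D_R}}\le11k^{2-h^3}.$$

For $j\ge2$, call a subtree of the root lazy if it behaves as follows. It answers its first $D_R^{j-1}-1$ queries as though its own root bit were $+1$. At the next query it reads that bit, and it then answers from the correct law conditioned on its earlier answers. For either value of the bit, making one subtree lazy changes the law of any interaction by at most $\xi_{j-1}$.

Given the children's bits, the subtrees are independent. Make them lazy one at a time, in the order of first visit. At most $D_R^j$ are visited. Once all are lazy, fewer than $D_R$ children's bits are read. Hence
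$$\xi_j\le\xi_1+2D_R^j\,\xi_{j-1}.$$
It follows that $\xi_h\le(3k^h)^h\xi_1\le1/k$, which proves (T2).

### B. Reading the Tree with the PDE

We next show that the equation recovers a parent's bit from its children while losing only a factor $O(\sqrt h)$ in amplitude.

For $0\le j\le h$, block $j$ consists of the coordinates $jk+1,\dots,(j+1)k$. It moves only during $[j\ell,(j+1)\ell]$. Let $w^j(x)\in\{\pm1\}^k$ be its sign vector, with $\mathrm{sign}\,0=1$, and put
$$r_j(x)=\min\Big\{1,\ d^5\min_{i\in\text{block }j}|x_i|\Big\}.$$
The coordinates of $X_1$ are independent centred Gaussians of variance $1/(12d^3)$. Thus $w^j(X_1)$ is uniform and independent of $r_j(X_1)$, and
$$\mathbb P\big(r_j(X_1)<1\big)\le4kd^{-7/2}\le\ell^2.\tag{17}$$

**One Block** − Fix a block, number its coordinates $1,\dots,k$, and write $w$ and $r$ for the two variables above. For real numbers $V=(V_w)_w$, let $\mathcal E(V)$ be the initial value of the BSDE with driver $|z|$ on the time interval of the block, with terminal value $rV_w$. This is a deterministic number, and it is the same for every block. Write $\mathrm{avg}$ for the uniform average over $w$, and $\|V\|^2=\mathrm{avg}\,V_w^2$.

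Consider any square-integrable terminal value $\zeta$ depending on the Brownian increments in this interval. Let $Z$ be the BSDE integrand, and let $Z^0$ be the integrand in the martingale representation of $\zeta$. The initial value is $\mathbb E\zeta+\mathbb E\int|Z|dt$, and $Z-Z^0$ is the martingale integrand of $\int|Z|dt$. In $L^2(\mathbb P\otimes dt)$ we therefore have
$$\|Z-Z^0\|\le\sqrt\ell\,\|Z\|,\qquad\text{and hence}\qquad\|Z\|\le2\|\zeta\|_2.$$
So the initial value is within $2\ell\|\zeta\|_2$ of $\mathbb E\zeta+\mathbb E\int|Z^0|dt$. The latter functional is $2$-Lipschitz in $\zeta\in L^2$. By (17), removing the factor $r$ changes it by at most $2\ell\|V\|$.

For $\zeta=V_w$, write
$$V_w=\mathrm{avg}\,V+\sum_iw_i\,D_iV,\qquad D_iV=\mathbb E[w_iV_w\mid w_1,\dots,w_{i-1}].$$
The martingale integrand of $w_i$ is supported on the time interval of coordinate $i$ and is independent of the earlier signs. Its only nonzero component is nonnegative, since the conditional mean of $w_i$ increases with that coordinate. The expected integral of this component is $\mathbb E[w_i\Delta W^i]$, where $\Delta W^i$ is the Brownian increment over that interval. This increment has variance $1/d$ and correlation $\sqrt3/2$ with the coordinate, so
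$$\mathbb E[w_i\Delta W^i]=\vartheta:=\sqrt{3/(2\pi d)}.$$
We conclude that
$$|\mathcal E(V)-\mathcal L(V)|\le4\ell\|V\|,\qquad\mathcal L(V)=\mathrm{avg}\,V+\vartheta\sum_{i=1}^k\mathrm{avg}\,|D_iV|.\tag{18}$$

**The Signal** − Put $\tau=\vartheta\sqrt k$, so that $1/(3\sqrt h)\le\tau\le1/\sqrt h$. The function $P_a$ is odd in $w$. Orthogonality of the martingale differences and Cauchy-Schwarz then give $0\le\mathcal L(P_a)\le\tau/2$. Direct calculation shows that
$$D_iP_a=\frac12\cos\Big(\sum_{j<i}\frac{a_jw_j}{\sqrt k}\Big)\,\sin\frac{a_i}{\sqrt k}\,\prod_{j>i}\cos\frac{a_j}{\sqrt k}.$$

For $a\sim\pi_\pm^{\otimes k}$ the three factors are independent. As $k\to\infty$ with $i/k\to s$, the sum converges in law to $\mathcal N(0,sm_2)$. Moreover,
$$\sqrt k\,\mathbb E|\sin(a_i/\sqrt k)|\to m_\pm,\qquad\mathbb E|\cos(a_j/\sqrt k)|=1-\frac{m_2+o(1)}{2k}.$$
With $N$ a standard normal variable, dominated convergence gives
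$$\mathbb E_\pm\mathcal L(P_a)=\tau\,(c_1m_\pm+o(1)),\qquad c_1=\frac12\int_0^1\mathbb E\big|\cos(\sqrt{sm_2}\,N)\big|\,e^{-(1-s)m_2/2}ds>0.\tag{19}$$
Set $c_0=c_1(m_+-m_-)/4$, which is positive by (16), and $\Gamma=\max\{1,2/c_0\}$.

**From Children to Parent** − Say that a function $V$ of a tree encodes the root bit $b$ with amplitude $\alpha$ if
$$\mathbb E[V\mid b]=\alpha b,\qquad\mathbb E[V^2\mid b]\le\Gamma^2\alpha^2.$$
Suppose that each child's subtree has a value $V_w$ encoding that child's bit with amplitude $\alpha$. Given $a$, the differences $V_w-\alpha P_a(w)$ are independent and centred, with variance at most $\Gamma^2\alpha^2$. Applying $D_i$ takes a signed average of $2^{k-i+1}$ of them. By (18), for either value of the parent's bit,
$$\|\mathcal E(V)-\alpha\mathcal L(P_a)\|_2\le\Gamma\alpha\big(4\ell+2^{-k/2}+3\vartheta\big)=o(1)\,\tau\alpha.$$
In particular $\|\mathcal E(V)\|_2\le\tau\alpha$ for either bit.

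Write $\mathbb E_\pm\mathcal E(V)=A\pm\alpha'$. By (19),
$$c_0\tau\alpha\le\alpha'\le\tau\alpha,\qquad|A|\le\tau\alpha.$$
Since $2\tau\alpha\le\Gamma\alpha'$, the value $\mathcal E(V)-A$ encodes the parent's bit with amplitude $\alpha'$.

Start at depth $h$ with the leaf bits, which have amplitude $1$. Let $A_j$ be the constant subtracted in passing from depth $j$ to depth $j-1$. Then $\sum_j|A_j|\le\sum_{n\ge1}\tau^n\le1$, and the value at the root has amplitude $\alpha_0\ge(c_0\tau)^h$.

**The Terminal Condition** − Take $2^k$ independent trees of depth $h$, indexed by $w^0$, with uniform root bits $b_{w^0}$. Denote their leaf bits by $b(w^0,\dots,w^h)$, and define
$$g=d^{-6}\Big(r_0\cdots r_h\,b(w^0,\dots,w^h)-\sum_{j=1}^hA_j\,r_0\cdots r_{j-1}\Big).\tag{20}$$
Each product of the $r_j$ is $(h+1)d^5$-Lipschitz, and the first vanishes wherever the leaf changes. Hence $g$ is admissible. Each value of $g$ depends on a single leaf.

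In nested form,
$$g=d^{-6}r_0\Big(r_1\big(\cdots(r_hb-A_h)\cdots\big)-A_1\Big).$$
The driver $|z|$ is positively homogeneous and independent of $y$. By uniqueness, solving the BSDE over one block commutes with adding a bounded function of the earlier blocks, and with multiplying by a bounded nonnegative one. For the same reason, it can be solved separately for each value of the earlier signs. Working backwards through blocks $h,\dots,1$ gives
$$u(\ell,X_\ell)=d^{-6}\,r_0(X_\ell)\,V_{w^0(X_\ell)},\tag{21}$$
where $V_w$ is now the value at the root of tree $w$.

### C. Trained Circuits

Let $\bar\alpha=d^{-6}\alpha_0$. Suppose that a trained circuit with $q$ queries has error $\epsilon\le\bar\alpha/4$. By padding, we may assume that it has $S=\lfloor2^{\sqrt d}\rfloor$ parameter bits or qubits.

Run it at $(\ell,X_\ell)$ with the random terminal condition (20), and put $w=w^0(X_\ell)$. By (17) and (21), its output satisfies
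$$\mathbb E[b_w\hat u]\ge\bar\alpha/2,\qquad\|\hat u\|_2\le(\Gamma+1)\bar\alpha.$$
Clipping at $\pm4(\Gamma+1)^2\bar\alpha$ changes the first expectation by at most $\bar\alpha/4$. After rescaling, we have an output $o\in[-1,1]$ with
$$\mathbb E[b_w\,o]\ge\frac1{16(\Gamma+1)^2}.\tag{22}$$
We show that this constant correlation requires many queries.

**Quantum Case** − Suppose that $q\le D_Q^h/4$. Given the trees and $w$, the mean of $o$ is the expectation of a Hermitian contraction $O_w$ in the parameter state. Each query operator is affine in the leaf bits, so the entries of $O_w$ are polynomials of degree at most $2q$. For any training procedure, the left side of (22) is at most $\mathbb E\|H\|_{\rm op}$, where
$$H=2^{-k}\sum_wb_wO_w.$$

Let $m=2S$. Then $\mathbb E\,\mathrm{Tr}H^m$ is the average, over independent uniform indices $w_1,\dots,w_m$, of
$$\mathbb E\big[b_{w_1}\cdots b_{w_m}\,\mathrm{Tr}(O_{w_1}\cdots O_{w_m})\big].$$
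A monomial in this trace has degree at most $mD_Q^h/2$. Thus at most $m/2$ trees contain at least $D_Q^h$ of its variables. If more than $m/2$ indices occur exactly once, the expectation vanishes by independence and (T1).

Otherwise at least $m/4$ positions repeat an earlier index. This has probability at most $2^m(m2^{-k})^{m/4}$. The trace is at most $2^S$ in absolute value, so
$$\mathbb E\|H\|_{\rm op}\le(\mathbb E\,\mathrm{Tr}H^m)^{1/m}\le2^{3/2}(m2^{-k})^{1/4}=o(1).$$
This contradicts (22).

**Classical Case** − Suppose that $q<D_R^h$. Run the circuit $m=\lceil2^{k/2}\rceil$ times on the same trees and parameters, with fresh inputs and coins. In each run, reveal tree $w$ and every queried tree in full.

Compare this experiment with one in which the parameters have the same marginal law but are independent of the trees. The relative entropy between the two complete records, parameters included, is at most the mutual information between parameters and trees. It is therefore at most $S$. By the chain rule, some run has expected conditional relative entropy at most $S/m$ given its history. By Pinsker's inequality, replacing its conditional law by that of the second experiment changes the mean of $b_wo$ by at most $\sqrt{2S/m}$.

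In the second experiment, the unrevealed trees keep their independent original laws given the history. Tree $w$ was revealed earlier with probability at most $m(q+1)2^{-k}$. If it was not, (T2) bounds the correlation by $1/k$. Thus
$$\mathbb E[b_w\,o]\le\sqrt{2S/m}+m(q+1)2^{-k}+1/k=o(1),$$
again contradicting (22).

For large $h$ we have $D_Q\ge4\sqrt d/h$ and $D_R\ge d/(h^8\ln^2d)$. With $c=c_0/12$, we obtain the following result.

**Result 3 (Lower Bounds for Trained Circuits).** *There are absolute constants $c,h_0>0$ with the following property. Let $h\ge h_0$ be an integer, $d\ge h^{20}$, and $\epsilon\le d^{-6}(c/\sqrt h)^h$. Suppose that a trained circuit solves the HJB equation (14) with error $\epsilon$ for every admissible $g$. Then it makes at least*
$$\Big(\frac{\sqrt d}h\Big)^h\ \text{queries if it is quantum},\qquad\Big(\frac d{h^8\ln^2d}\Big)^h\ \text{queries if it is classical}.$$

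## V. The Optimal Quantum Speedup

We now combine Results 2 and 3. Let $\epsilon\to0$ and $d\to\infty$ with
$$\frac{\ln\ln(1/\epsilon)}{\ln d}\to0,\qquad\frac{\ln d}{\ln(1/\epsilon)}\to\gamma\in[0,1/6).\tag{23}$$
The least $h$ for which Result 2 gives error $\epsilon$ is $(2+o(1))\lambda$. The largest $h$ with $\epsilon\le d^{-6}(c/\sqrt h)^h$ is $(2+o(1))(1-6\gamma)\lambda$. In both cases $h=d^{o(1)}$. Hence $d\ge h^{20}$ eventually holds, and each level contributes a factor $d^{p/2+o(1)}$ in both results. This proves our main result.

**Result 4 (Quantum and Classical Query Complexity).** *Under Assumption 1 and in the limit (23),*
$$d^{(1-6\gamma-o(1))\lambda}\le Q^*\le Q\le d^{(1+o(1))\lambda},$$
$$d^{(2-12\gamma-o(1))\lambda}\le R^*\le R\le d^{(2+o(1))\lambda}.$$
*The same bounds hold when $\sigma$ and $f$ are fixed as in (14). In particular:*

1. *For $\gamma=0$, the exponents match, (1) holds, and $Q=R^{1/2+o(1)}$.*
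2. *For $0<\gamma<1/6$, the complexity $Q^*$ exceeds every polynomial in $d$ and $1/\epsilon$.*
3. *For $0<\gamma<1/12$, so does the ratio $R^*/Q$.*

Finally, we return to the architecture of [1, 2]. For the equation (14), on any time grid and with exact samples of $X$, it computes
$$\hat Y_{t_{n+1}}=\hat Y_{t_n}-|\hat Z_n|\,\Delta t_n+\hat Z_n\cdot\Delta W_{t_n}.$$
Here $\hat Z_n$ is the output of a network or quantum circuit at $X_{t_n}$, and the loss is $\mathbb E|\hat Y_1-g(X_1)|^2$.

Holding $\hat Z$ constant between grid points extends $\hat Y$ to a solution of the BSDE with driver $|z|$ and terminal value $\hat Y_1$. By Lemma 2, a loss of at most $\epsilon^2/C_0$ implies $\sup_t\|\hat Y_t-u(t,X_t)\|_2\le\epsilon$. Given $X_t$, we can sample the earlier Brownian path without queries. The architecture then defines a trained circuit in the sense of Definition 1.

**Corollary 1 (Deep Learning Architecture).** *Let $d,h,\epsilon$ be as in Result 3. Consider this architecture for (14), with square-integrable outputs and at most $2^{\sqrt d}$ bits or qubits of parameters. Suppose that for every admissible $g$, some choice of parameters has loss at most $\epsilon^2/C_0$. Then the number of queries to $g$ inside its circuits, per forward pass, satisfies the corresponding bound of Result 3.*

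## VI. Discussion

For the class of Assumption 1 and in the regime of (1), the optimal quantum speedup is quadratic. It comes from the dimension: each of about $2\lambda$ nested gradients costs roughly $\sqrt d$ quantum calls instead of $d$ classical ones. The algorithm needs no training and has a guaranteed error. It also makes fewer queries than every ideally trained classical circuit. In the query model, this confirms the possibility of a high-dimensional advantage raised in [2], although the circuits that achieve it are deep and fault-tolerant.

The results have several limits. They count queries, and we have not analysed gate counts. They are worst-case statements, and the hard equation has degenerate diffusion, so they are consistent with the polynomial bound of [8] for heat equations. Our lower bounds apply to any larger class, including the one with state-dependent drift and diffusion in [2], but our upper bounds require a state-independent diffusion. The sharp exponents for that larger class, and for $\gamma>0$ in (23), remain open.

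## Appendix A: Quantum Computational Model

A query takes a fixed-point argument and adds the rounded value of $f$ or $g$ to an answer register. The algorithm chooses the precision. By Assumption 1, rounding arguments and values changes $f$ and $g$ uniformly by at most some $\iota$, which can be made arbitrarily small. We round values towards zero. Quantum algorithms may use inverse and controlled queries in superposition. We count the worst-case number of queries, and operations independent of $f$ and $g$ are free.

A quantum sampler is a unitary, controlled on its input, that acts on a fixed initial workspace state. Its output is a measurable function of the register contents. Measurements inside a subroutine are deferred, so samplers can be nested and inverted. In our algorithms, the bound on the number of calls does not depend on the input.

We allow work registers with state space $L^2(\mathbb R^n)$. This does not affect query counts. For fixed $(t,x)$, the possible rounded oracles lie in a countable product of finite sets, which is compact. Each intermediate state depends continuously on the oracle. All these states therefore lie arbitrarily close to a finite-dimensional subspace involving finitely many query arguments. Truncating to it gives a finite circuit with the same number of queries. Since the output is bounded, the error changes by an arbitrarily small amount.

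## Appendix B: Classical and Quantum Methods

We use the bounded-variance mean estimator of [9], amplified by taking medians.

**Lemma 1 (QAMC [9]).** *Let $s>0$ and $0<\eta,\delta\le1/2$. There is a quantum algorithm making $\eta^{-1}\ln^{O(1)}(2/\eta)\ln(2/\delta)$ calls to a real-valued quantum sampler and its inverse, with the following guarantee. If the output of the sampler has variance at most $s^2$, the algorithm estimates its mean to within $\eta s$ with probability at least $1-\delta$.*

We also use existence, uniqueness and stability for Lipschitz BSDEs.

**Lemma 2 (BSDE Stability [3, Sec. 2]).** *Let $F(s,y,z)$ be progressively measurable for the Brownian filtration and $1$-Lipschitz in $(y,z)$. Let $F(\cdot,0,0)$ and the terminal value $\zeta$ be square-integrable. Then the BSDE with data $(F,\zeta)$ has a unique square-integrable solution $(Y,Z)$. If $(Y',Z')$ is a square-integrable solution with terminal value $\zeta'$ and driver $F+\delta_s$, where $\delta$ is an adapted process, then*
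$$\sup_s\mathbb E|Y_s-Y'_s|^2\le C_0\Big(\mathbb E|\zeta-\zeta'|^2+\mathbb E\int|\delta_s|^2ds\Big)$$
*on any subinterval of $[0,1]$, with an absolute constant $C_0$.*

The estimate follows from Itô's formula for $|Y-Y'|^2$ and Gronwall's inequality. It therefore remains valid when the filtration is enlarged by independent randomness, as in Corollary 1.
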